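# Local Search in Homogeneous Bike-Sharing Systems: How Often Is the Next Station Also Full?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who finds her destination full usually tries a neighboring station. We study a homogeneous bike-sharing system in which she performs a random walk, of negligible duration, until she finds a free spot. The stations have capacity $K$ and form a ring (degree $d=2$) or a two-dimensional torus ($d=4$). The fleet size stays between two fixed fractions, in $(0,1)$, of the total capacity. We let the number of stations go to infinity, and then $K$. A station is full with steady-state probability $K^{-1+o(1)}$, as in the model without geometry. We prove that two neighbors are both full with probability $K^{-2+\alpha+o(1)}$, where $\alpha=\frac4\pi\arctan\frac1d$. A user who is turned away once is therefore turned away again with probability about $K^{-0.41}$ on the line and $K^{-0.69}$ on the grid, instead of $K^{-1}$. The same exponent gives the error in the mean-field formula for the average number of visited stations.

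## 1. Introduction

In a bike-sharing system, a full station sends its users to the stations around it. These stations receive extra bikes when they are most needed as a fallback. What matters to a user is therefore both how often her destination is full and how often the next station is full too.

Most stochastic models remove this effect. In the homogeneous model of Fricker and Gast [3], a blocked user picks a new station uniformly at random. Each station then behaves as an $M/M/1/K$ queue, and the best proportion of empty or full stations is $2/(K+1)$. This approach was extended to inhomogeneous systems [4] and to fluctuations [13]. Fricker and Tibi [5] prove that stations are asymptotically independent under a rerouting rule with product form. Mohamed [12] places the stations in the plane, but a blocked user starts a new trip across the city, and the stations again become $M/M/1/K$ queues.

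Local search is studied by simulation in [3, Section 6.3], on a line and on a grid. The authors observe that saturated stations cluster. They also find that, on the grid, the average number of visited stations stays close to its mean-field value $1/(1-p)$, where $p$ is the proportion of saturated stations. We know of no rigorous estimate for this model. We ask how strong the clustering is, as a function of the capacity.

**Contributions** – We answer this question on the ring and on the two-dimensional torus, for instantaneous searches, in the limit of many stations and then of large capacity. For fleet sizes that are a non-degenerate fraction of the capacity, a station is full with probability $K^{-1+o(1)}$. The probability that two neighbors are full exceeds the square of this quantity by a factor $K^{\alpha+o(1)}$, where $\alpha=\frac4\pi\arctan\frac1d$. It follows that the formula $1/(1-p)$ is correct at first order and wrong at second order.

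The number $\alpha$ is the exponent of Varadhan and Williams [14, 15] for an obliquely reflected Brownian motion in a quadrant. It appears as soon as two stations are considered in isolation. The difficulty is to prove that the rest of the network does not change it. A pair is fed by saturated triples, triples by larger clusters, and so on, and the system has no known product form.

We control all these clusters with one Lyapunov function, built from the divisible sandpile [10]. For a fixed cluster, it reduces to a power of a quadratic form, controlled by the ratio of a trace to a top eigenvalue. That idea comes from the study of multiple collisions of Brownian particles [1, 8]. The sandpile allows the cluster to vary with the state and with the scale.

**Organization of the Paper** – Section 2 presents the model, the main result and the large-network limit. Section 3 studies two stations and proves the lower bounds. Section 4 reduces the problem to a box of logarithmic size. Section 5 proves the upper bounds. Section 6 deals with the number of visited stations, and Section 7 concludes.

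## 2. System Model and Large-Network Limit

### 2.1. Main Notation List

| Symbol | Meaning |
|---|---|
| $N$, $K$, $s$ | Number of stations, capacity, number of bikes per station |
| $\lambda$, $1/\mu$ | Arrival rate of users at a station, average trip time |
| $d$ | Number of neighbors: $2$ on the line, $4$ on the grid |
| $o$, $o'$ | Two fixed neighboring stations |
| $X_v$, $Z_v=K-X_v$ | Numbers of bikes and of free spots at station $v$ |
| $P$, $H=\mathrm{Id}-P$ | Transition matrix of the simple random walk, and its Laplacian |
| $\mathcal E(w)=\langle w,Hw\rangle$ | Dirichlet form |
| $\alpha$ | $\frac4\pi\arctan\frac1d$, that is, $0.5903\ldots$ (line) or $0.3119\ldots$ (grid) |

### 2.2. Homogeneous Model with Local Search

The stations are the vertices of $\mathbb Z/N\mathbb Z$ (the *line*) or of $(\mathbb Z/\sqrt N\mathbb Z)^2$ (the *grid*). There are $\lfloor sN\rfloor$ bikes, with $s<K$. Users arrive at each station at rate $\lambda$ and leave if it is empty. Otherwise they ride for an exponential time of mean $1/\mu$ to a uniformly chosen destination. If the destination is saturated, the user performs a simple random walk and parks at the first non-saturated station. This search takes no time.

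We call *equilibrium* any limit point, as $N\to\infty$, of the stationary law of $(X_v)$. It is a law on configurations indexed by $\mathbb Z$ or $\mathbb Z^2$. Our estimates hold for every equilibrium, so we do not need uniqueness.

### 2.3. Performance Metrics and Main Result

For an equilibrium $\pi$, set
$$p=\pi(Z_o=0),\qquad q=\pi(Z_o=Z_{o'}=0).$$
Let $V$ be the number of stations, counted with repetitions, that a search started at $o$ visits in a configuration of law $\pi$.

**Theorem 1.** *Consider the line or the grid. Fix $\lambda,\mu\in(0,\infty)$ and $\sigma\in(0,1/2)$. As $K\to\infty$, uniformly over $s\in[\sigma K,(1-\sigma)K]$ and over all equilibria:*

*(i) the proportion of empty stations is of order $1/K$, and $p=K^{-1+o(1)}$;*

*(ii) $q=K^{-2+\alpha+o(1)}$;*

*(iii) $\mathbb E V-\dfrac1{1-p}=K^{-2+\alpha+o(1)}$.*

The range of $s$ contains, for large $K$, the optimal fleet size $K/2+\lambda/\mu$ of [3].

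We choose the time unit so that $\lambda=1$. The positive constants $c,C$ may change from line to line. They never depend on $K$, $N$ or $s$.

### 2.4. Large-Network Limit and Steady-State Behavior

We first replace the pool of riding users by a Poisson source. In the *open system with rate $a$*, each station has a Poisson clock of rate $1$. At each ring, one bike is removed if there is one. Users with bikes arrive at each station at rate $a$ and search as above. They are lost if all stations are saturated. Let $\pi_{N,a}$ be the stationary law and $m_N(a)$ the mean of $X_o$ under it.

We couple such systems by using the same rings, users and search paths. A system with more bikes initially, or with additional users, then has more bikes at every station at all times. The difference in the total number of bikes increases only when an additional user arrives.

**Lemma 2.** *Fix $K$ and $a\in[0,1]$.*

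*(i) $\pi_{N,a}(X_o>0)\to a$ as $N\to\infty$.*

*(ii) For each $\delta>0$ there are $\eta\in(0,\delta]$ and $t_0$, independent of $N$, with the following property. The systems $X^-\le X^+$ with rates $(a-\eta)_+$ and $a+\eta$, started empty and full, satisfy $\mathbb E[X_o^+(t)-X_o^-(t)]\le\delta$ for $t\ge t_0$.*

*(iii) In these systems, the average number of bikes per station and the proportion of non-empty stations at time $t$ have variance $O(t/N)$.*

*Proof.* (i) Assume $a>0$, the other case being trivial. Let $\varpi_j$ be the probability that there are $j$ free spots in total. Flow balance gives $aN\varpi_{j+1}\ge(N-j)\varpi_j$, so $\varpi_0\to0$. It also gives $\pi_{N,a}(X_o>0)=a(1-\varpi_0)$.

(ii) Let $D(t)$ be the expectation in question. Let $t_1=\delta/(3K)$, and let $p_1$ be the probability that a clock rings at least $K$ times in time $t_1$.

On average, at least $ND(t)/K$ stations have $X_v^-(t)<X_v^+(t)$, and at most $Nt_1$ stations receive a bike in $X^-$ during $[t,t+t_1]$. A station of the first kind is not saturated in $X^-$. Hence the event that it receives no bike is independent of its clock. If it receives none and its clock rings $K$ times, some ring finds $X^-_v=0<X^+_v$ and reduces the difference. Thus
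$$D(t+t_1)\le D(t)+2\eta t_1-p_1\big(D(t)/K-t_1\big).$$
Take $\eta=\min(\delta,p_1/2)$ and iterate.

(iii) Adding one ring or one user changes each later configuration by at most one bike. Apply the Poincaré inequality for Poisson processes [9], which bounds the variance by the integral of the expected squared effect of adding one point. ∎

**Proposition 3.** *Every equilibrium $\pi$ is a limit point of $\pi_{N,a}$ for some $a\in[0,1]$. Moreover, $\pi(X_o=0)=1-a$ and $s=a/\mu+\mathbb E_\pi X_o$.*

*Proof.* Here $K$ is fixed, and $o(1)$ tends to zero in probability as $N\to\infty$. In the stationary closed system, let $A(t)\le \mu s$ be $\mu/N$ times the number of bikes in transit. Let $Y(t)$ be the proportion of non-empty stations. The stations evolve as an open system with variable rate $A(t)$.

The drift of $A$ is $\mu(Y-A)$, and its martingale part has variance $O(t/N)$. Hence, uniformly for $t'\le t$ in a bounded interval,
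$$A(t)=e^{-\mu(t-t')}A(t')+\int_{t'}^t\mu e^{-\mu(t-x)}Y(x)\,dx+o(1).\tag{1}$$
Within the subsequence that defines $\pi$, pass to one along which $A(0)$ converges in law. Let $a^-\le a^+$ be the extreme points of the support of the limit.

By (1), $a^+\le1$ and $A$ is asymptotically Lipschitz. By stationarity, $A$ therefore stays in $[a^--o(1),a^++o(1)]$ on any bounded interval. Compare with open systems started empty and full in the distant past. Lemma 2 gives $a^--o(1)\le Y(t)\le a^++o(1)$ for each $t$.

Given $\delta$, take $\eta,t_0$ from Lemma 2(ii) for the rate $a^+$. The event $\{A(t_0)>a^+-\frac\eta2e^{-\mu t_0}\}$ has probability bounded away from zero. On this event, (1) and the bound on $Y$ give $A\ge a^+-\eta/2-o(1)$ throughout $[0,t_0]$. The closed system then lies between $X^-$ and $X^+$. By Lemma 2(iii) and the conservation of bikes,
$$|s-a^+/\mu-m_N(a^+)|\le\delta+\eta/\mu+o(1).$$
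So $a^+/\mu+m_N(a^+)\to s$. The symmetric argument gives the same limit for $a^-$. As $m_N$ is nondecreasing, $a^-=a^+=:a$.

With probability tending to one, the closed system and the stationary open system with rate $a$ now both lie between $X^-$ and $X^+$. They therefore have the same local limits. ∎

The proof shows that the return rate is asymptotically constant. Thus $\pi$ is also the law seen by a returning user.

From now on, we work with the stationary open system given by Proposition 3. We take $K$ large, and then $N$ large in the subsequence.

Let $B_v(t)$ be the number of rings at $v$ minus the number of users with destination $v$, up to time $t$. Let $\xi_v$ be the oscillation of $B_v$ on $[0,T]$. Considering the last time at which $v$ is saturated gives
$$v\text{ is saturated at some time in }[0,T]\ \Longrightarrow\ Z_v(T)\le\xi_v.\tag{2}$$

**Lemma 4.** *We have $c/K\le1-a\le C/K$.*

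*Proof.* A user with destination $v$ increases $\sum_wX_w^2$ by at most $2X_v+1$. A ring at $v$ changes it by at most $1-2X_v$. Stationarity gives $(1-a)m_N(a)\le1$, and $m_N(a)\ge\sigma K/2$. This proves the upper bound.

For the lower bound, take $T=t_2K^2$ with $t_2\le1$, so that $\mathbb E\xi_o\le C\sqrt{t_2}K$. We have $\mathbb P(Z_o\ge\sigma K/2)\ge\sigma/3$. For a small constant $t_2$, the event $\{Z_o(T)\ge\sigma K/2,\ \xi_o<\sigma K/4\}$ thus has probability at least $\sigma/4$. On it, $o$ is never saturated, by (2).

Consider the modified system in which $o$ has infinite capacity. Let $O$ count the users who reach $o$ during $[0,T]$ from another destination. The pair $(X_o(0),O)$ is independent of $B_o$. The two systems agree until $o$ is saturated, so on the above event
$$X_o(0)+O\le X_o(T)+B_o(T)\le K-\sigma K/4.$$

By Donsker's theorem, with probability at least $c$, we have $B_o(T)\ge2K$ and $B_o$ decreases by less than $\sigma K/4$ on every subinterval. Suppose that this happens and that $X_o(0)+O\le K-\sigma K/4$. Then $o$ never reaches $K$ in the modified system, so the two systems agree. Moreover, at least $K$ rings find $o$ empty. Hence $T\,\mathbb P(X_o=0)\ge cK$, and Lemma 2(i) concludes. ∎

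## 3. Two Stations and the Corner Exponent

Consider $o$ and $o'$ alone, with $a=1$, and remove any user who steps on another station. Ignoring empty stations, the numbers of free spots form a chain on $\mathbb N^2$. Each coordinate increases at rate $1$. A positive coordinate decreases at rate $1$, or at rate $1+1/d$ if the other coordinate is zero. Let $\mathcal Q$ be the generator.

**Lemma 5.** *Let $\gamma\in(0,1)$, $\gamma\ne\alpha$. There is a function $\phi_\gamma$ on the quadrant, homogeneous of degree $\gamma$, smooth and positive away from $0$, and a constant $r_0$, such that*
$$\operatorname{sign}(\gamma-\alpha)\,\mathcal Q\phi_\gamma(z)\ge c|z|^{\gamma-2}\quad\text{for }|z|\ge r_0 .$$

*Proof.* Following [14], take $\phi_\gamma=r^\gamma\cos(\beta(\vartheta-\pi/4))$ in polar coordinates. Off the axes,
$$\mathcal Q\phi_\gamma=(\gamma^2-\beta^2)r^{-2}\phi_\gamma+O(r^{\gamma-3}).$$
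On the axis $z_2=0$, and symmetrically on the other one,
$$\mathcal Q\phi_\gamma=\partial_2\phi_\gamma-\tfrac1d\partial_1\phi_\gamma+O(r^{\gamma-2})=r^{\gamma-1}\cos\tfrac{\beta\pi}4\Big(\beta\tan\tfrac{\beta\pi}4-\tfrac\gamma d\Big)+O(r^{\gamma-2}).$$
Recall that $\tan(\alpha\pi/4)=1/d$. If $\beta$ is strictly between $\alpha$ and $\gamma$, and close to $\gamma$, both leading terms have the sign of $\gamma-\alpha$. ∎

**Proposition 6.** *We have $p\ge c/K$, and $q\ge c_\gamma K^{\gamma-2}$ for every $\gamma\in(0,\alpha)$.*

*Proof.* The stations $o,o'$ dominate the two-station system with rate $a$ and capacity $K$ in which users stepping elsewhere are removed. This system in turn dominates two independent $M/M/1/K$ queues of load $a\ge1-C/K$. Hence $p\ge c/K$. Also, the stationary vector $Z$ of free spots of the two-station system satisfies $\mathbb P(|Z|\le\delta K)\ge c_\delta$ for each $\delta>0$.

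Apply the generator of this system to $\min(\phi_\gamma,(\delta K)^\gamma)$, with $\delta$ small. The result is at most $C$ for $|z|<r_0$, and at most $0$ where $\phi_\gamma\ge(\delta K)^\gamma$. Elsewhere it is at most
$$-c|z|^{\gamma-2}+C|z|^{\gamma-1}/K\le-cK^{\gamma-2}.$$
Its stationary mean is zero, so $\mathbb P(|Z|<r_0)\ge cK^{\gamma-2}$. All rates are bounded, and the origin is reached from $\{|z|<r_0\}$ by a bounded number of jumps of rate at least $a$. Thus $\mathbb P(Z=0)\ge cK^{\gamma-2}$. ∎

## 4. Saturated Regions and Reduction to a Box

### 4.1. Large Regions Have Free Spots

**Lemma 7.** *There are constants $\varepsilon,c>0$ such that, for every set $F$ of stations,*
$$\mathbb P\Big(\sum_{v\in F}Z_v\le\varepsilon K|F|\Big)\le e^{-c|F|}.$$

*Proof.* We first treat the whole network by an exponential drift argument, as in [6]. Write $1-a\ge c_0/K$ with $c_0\le1$. Define $\theta(0)=0$ and $\theta(z+1)-\theta(z)=\min(1,2-2z/K)$ for $0\le z\le K$. Let $U=\sum_v\theta(Z_v)\le\sum_vZ_v$.

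The rings at $v$ and the users with destination $v$ contribute at least $c_0/K$ to the drift of $U$ if $Z_v\le K/2$, and at least $-2/K$ otherwise. Let $\varepsilon_1=c_0/12$. When $U\le\varepsilon_1KN$, at most $2\varepsilon_1N$ stations have $Z_v>K/2$, so the drift is at least $c_0N/(2K)$.

The jumps of $U$ have size at most $1$ and total rate at most $2N$. Set $\zeta=c_0/(8K)$. The drift of $e^{-\zeta U}$ is then at most $-2N\zeta^2e^{-\zeta U}$ on $\{U\le\varepsilon_1KN\}$, and at most $4N\zeta e^{-\zeta\varepsilon_1KN}$ elsewhere. Stationarity gives, for large $N$,
$$\mathbb P\Big(\sum_vZ_v\le\varepsilon_1KN/2\Big)\le\frac2\zeta e^{-\zeta\varepsilon_1KN/2}\le e^{-cN}.\tag{3}$$

Harris's theorem [7] states that a monotone chain on a finite partially ordered set, which jumps only between comparable states, preserves positive correlations. It applies to the open system. Increasing events are therefore positively correlated under $\pi_{N,a}$.

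Let $\ell=\log(4/\varepsilon_1)$ and $k=\lceil\ell N/|F|\rceil\le(\ell+1)N/|F|$. Choosing translates at random shows that some $k$ translates of $F$ cover all but $\varepsilon_1N/4$ stations. Take $\varepsilon=\varepsilon_1/(4(\ell+1))$. If the event of the lemma holds for all these translates, then the event in (3) holds. The $k$-th power of its probability is thus at most $e^{-cN}$. ∎

### 4.2. The Box System

Fix a small $\kappa>0$, and set $n=\log K$ and $T=K^{2-\kappa}$. Let $\Lambda$ be an interval or a square centered at $o$, whose side $L\in[C_0n,2C_0n]$ is a power of two.

Call a user *confined* if she is removed, with her bike, as soon as she stands at a station outside $\Lambda$. The *box system* $X^\Lambda$ starts from the stationary configuration $X(0)$, and all its users are confined. Thus $X^\Lambda\le X$.

**Lemma 8.** *If $C_0$ is large enough, then $\mathbb P(X_v^\Lambda(t)\ne X_v(t))\le K^{-2}$ for $v\in\{o,o'\}$ and $t\le T$.*

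*Proof.* Let $\mathcal S$ be the set of stations that are saturated in $X$ at some time in $[0,T]$. The variables $\xi_v$ are independent and $\mathbb Ee^{\xi_v/\sqrt T}\le C$. So (2), Lemma 7 and Chernoff's bound give
$$\mathbb P(F\subset\mathcal S)\le e^{-c|F|}+(Ce^{-\varepsilon K/\sqrt T})^{|F|}\le2e^{-c|F|}.\tag{4}$$

Let $X^x\le X$ be the system in which each user is confined independently with probability $1-x$. We use the Margulis–Russo formula for Poisson processes [9]. It expresses $\frac{d}{dx}\mathbb EX_v^x(t)$ as $a$ times the sum over destinations $w$, and the integral over arrival times, of the expected effect of adding a free user rather than a confined one.

This effect is zero unless the added user stands outside $\Lambda$ during her search. In that case, we compare $X^x$ with the same system with one extra bike. Treat this bike as a second-class particle [11]. It stays at its station until it disappears or a user fills that station in $X^x$. In the second case it continues that user's search, with steps that are not used by $X^x$.

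The trajectory of the extra bike from $w$ is therefore an initial part of a simple random walk independent of $X^x$. All its positions except the last are saturated in $X^x$ at some time in $[0,T]$. To contribute, it must be outside $\Lambda$ at some point and end at $v$. The first $\max(\operatorname{dist}(w,v),L/4)$ distinct sites of the walk must then all be saturated at some time. Condition on the walk and use (4), which also holds for $X^x\le X$. This gives
$$\mathbb E[X_v(t)-X^\Lambda_v(t)]\le2T\sum_we^{-c\max(\operatorname{dist}(w,v),L/4)}\le CK^2L^2e^{-cL/4}\le K^{-2}.\qquad∎$$

For $S\subset\Lambda$, let $G_S$ be the inverse of the restriction of $H$ to $S$, extended by zero. It is the Green function of the walk killed outside $S$. Its entries are nonnegative and increase with $S$. Set
$$\tau(S)=\operatorname{tr}G_S,\qquad\rho(S)=\langle\mathbf 1,G_S\mathbf 1\rangle .$$
The entries of $G_S$, its norm $\|G_S\|$, $\tau(S)$ and $\rho(S)$ are all bounded by a power of $L$, and hence by $K^{o(1)}$.

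Let $y^*=C_1n^3$ on the line and $y^*=C_1n^2$ on the grid. Call a vector $z$ of free spots *good* if
$$\rho(\{v\in\Lambda:z_v\le\varepsilon K/2\})\le y^*.$$

**Lemma 9.** *If $C_1$ is large enough, then at each time the box system is good with probability at least $1-K^{-2}$.*

*Proof.* On the line, $\rho(\Lambda)\le CL^3$ and there is nothing to prove. On the grid, it suffices by monotonicity to consider the stationary vector $Z$.

Call a dyadic subsquare $Q$ of $\Lambda$ *crowded* if $\sum_QZ_v\le\varepsilon K|Q|$. Let $N_\ell$ count the crowded squares of side $\ell$. Lemma 7 gives $\mathbb P(N_\ell\ge k)\le(eL^2/k)^ke^{-ck\ell^2}$. So, with probability at least $1-K^{-2}$, for every $\ell$,
$$N_\ell\le eL^2e^{-c\ell^2/2}+6n/(c\ell^2).$$
In that case $N_\ell=0$ for $\ell^2\ge Cn$, the square $\Lambda$ is not crowded, and $\sum_\ell N_\ell\ell^4\le Cn^2$.

Let $S=\{v\in\Lambda:Z_v\le\varepsilon K/2\}$. Each site of $S$ is a crowded square. For each such site, take the parent of the largest crowded square that contains it, and keep the maximal squares so obtained. They are disjoint and cover $S$. Each has a crowded child and is not crowded itself.

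The function $w=G_S\mathbf 1$ therefore vanishes on at least a fraction $\varepsilon/2$ of each such square $Q$. If $Q$ has side $\ell_Q$, the Poincaré inequality gives $\sum_Qw\le C\ell_Q^2\|\nabla w\|_{\ell^2(Q)}$. Since $\rho(S)=\sum w=\mathcal E(w)$, the Cauchy–Schwarz inequality yields $\rho(S)\le C\sum_Q\ell_Q^4\le Cn^2$. ∎

## 5. A Lyapunov Function for the Clusters

### 5.1. Two Properties of the Green Function

Let $b_0=1.46$ on the line and $b_0=1.7$ on the grid. In both cases $b_0>2-\alpha$. For $y\ge2$, let $g(y)=y/\sqrt n$ on the line and $g(y)=\sqrt{y\log y}$ on the grid.

**Lemma 10.** *Let $S\subset\Lambda$ with $|S|\ge3$.*

*(i) $\tau(S)\ge b_0\|G_S\|$.*

*(ii) If $S'\subset S$ and $\tau(S)-\tau(S')\ge\delta\tau(S)$, then $\rho(S)-\rho(S')\ge c_\delta\,g(\rho(S))$.*

Part (i) is the reason why larger clusters are rarer than pairs.

*Proof on the line.* For an interval of $m$ sites,
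$$\tau=\frac{m(m+2)}3,\qquad\rho=\frac{m(m+1)(m+2)}6,\qquad\|G\|^{-1}=1-\cos\frac\pi{m+1}.$$
The ratio $\tau/\|G\|$ increases with $m$ and equals $5(1-1/\sqrt2)>1.46$ for $m=3$. If all components of $S$ have at most two sites, then $\|G_S\|\le2$ and $\tau(S)\ge3$. This proves (i).

Add a site that joins intervals of lengths $k-1\ge0$ and $l-1\ge0$. Then $\tau$ increases by $(2kl+1)/3\le kl$, and $\rho$ increases by $kl(k+l)/2\ge(kl)^{3/2}$. By Hölder's inequality,
$$\rho(S)-\rho(S')\ge L^{-1/2}(\tau(S)-\tau(S'))^{3/2}.$$
Since $\tau(S)^{3/2}\ge c\rho(S)$, (ii) follows.

*Proof on the grid.* Write $\Gamma=\|G_S\|$, $\tau=\tau(S)$ and $\rho=\rho(S)$. The spectrum of $P$ restricted to $S$ is symmetric, and $\frac1{1-x}+\frac1{1+x}\ge2$. Hence $\tau\ge\Gamma+|S|-3/2$.

If $|S|\le4$, then $S$ spans at most four edges, so $\Gamma\le2$ and $\tau/\Gamma\ge1.75$. In general, bounding $|w(v)|$ by half the variation of $w$ on the row of $v$, and also on its column, gives $\|w\|_2\le\frac14\|\nabla w\|_1$. At most $4|S|$ edges meet $S$. So $\|w\|_2^2\le|S|\,\mathcal E(w)$ for $w$ supported in $S$, that is, $\Gamma\le|S|$. For $|S|\ge5$ we obtain $\tau/\Gamma\ge2-3/(2|S|)\ge1.7$. This proves (i).

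For (ii), we have $\rho(S)-\rho(S')\ge\tau(S)-\tau(S')$, so it suffices to show that $\tau\ge cg(\rho)$. We first claim that
$$\tau\ge c\,\Gamma\log\Gamma.\tag{5}$$
We may assume $\Gamma\ge2$. Let $\psi$ be a unit top eigenvector of $G_S$. Apply $m=\lceil\Gamma\rceil$ steps of the killed walk to $\psi$. The Cauchy–Schwarz inequality and the bound $P^{2m}(v,v)\le C/m$ on $\mathbb Z^2$ give $\|\psi\|_\infty^2\le C/\Gamma$.

For $k\in[-\pi,\pi]^2$, the unit vector $\psi_k(v)=e^{\mathrm ik\cdot v}\psi(v)$ satisfies
$$\langle\psi_k,G_S\psi_k\rangle\ge\frac1{\mathcal E(\psi_k)}\ge\frac c{\Gamma^{-1}+|k|^2}.$$
Averaging over $k$ gives $\sum_v\psi(v)^2G_S(v,v)\ge c\log\Gamma$, and (5) follows.

Finally, $\rho\le\Gamma|S|\le\Gamma\tau$. If $\Gamma\le\rho^{1/4}$, then $\tau\ge\rho^{3/4}$. Otherwise (5) gives $\tau^2\ge c\rho\log\rho$. ∎

### 5.2. Clusters at a Given Scale

For $x\in\mathbb R^\Lambda$, set
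$$\Psi(x)=\max_{u\ge0}\Big(\langle u,x\rangle-\tfrac12\mathcal E(u)\Big),$$
where $u$ vanishes outside $\Lambda$. We use the standard properties of this obstacle problem [2, 10]:

- The maximizer $u(x)$ is the least $u\ge0$ with $Hu\ge x$ on $\Lambda$. In particular, it increases with $x$.
- If $S(x)=\{u(x)>0\}$, then $u(x)=G_{S(x)}x$, and $S(x)$ contains every $v$ with $x_v>0$.
- The gradient of $\Psi$ is $u$, which is $\|G_\Lambda\|$-Lipschitz.

Given $z$, write $S_r=S(r\mathbf 1-z)$, $\tau_r=\tau(S_r)$ and $\rho_r=\rho(S_r)$. To picture $S_r$, pour $r$ units of fluid into each station, and let any excess over the free spots spread equally to the neighbors. Then $S_r$ is the set of stations that overflow. It increases with $r$.

The set $S(x)$ is locally constant off the hyperplanes $\{(G_Sx)_v=0\}$, $v\in S$. A line of direction $\mathbf 1$ meets each of them once. So, for all but finitely many $r$, the Hessian of $\Psi$ at $r\mathbf 1-z$ is $G_{S_r}$.

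Fix $\gamma\in(\alpha,1)$, and set
$$b=2-\gamma\in(1,b_0),\qquad\eta=K^{-\kappa},\qquad R_0=K^{2\kappa},\qquad R_1=K^{1-\kappa}.$$
If $z\ge0$, $r\le R_1$ and $v\in S_r$, then $z_v\le r+(Pu)_v\le K^{o(1)}R_1<\varepsilon K/2$. This has two consequences. If $z$ is good, then $\rho_r\le y^*$ for $r\le R_1$. If $z_v=K$, then increasing $z_v$ does not change $\Psi(r\mathbf 1-z)$ for $r\le R_1$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$. Let
$$f(x)=\int_x^\infty(2y+\eta)\chi(y)\,dy.$$
Thus $f(x)=f(0)-\eta x-x^2$ for $x\le1/2$, with $1/4\le f(0)\le1$. We measure the size of the clusters at scale $R$ by
$$I(R,z)=\int f(r/R)\,d\rho_r=-\frac1{R^3}\int_{R/2}^Rf'''(r/R)\,\Psi(r\mathbf 1-z)\,dr.$$
The two expressions agree because $\partial_r^2\Psi(r\mathbf 1-z)=\rho_r$. Differentiating the second one in $z$ and integrating by parts gives
$$\nabla I=\frac1R\int f'(r/R)\,d(G_{S_r}\mathbf 1),\qquad\nabla^2I=\frac1{R^2}\int f''(r/R)\,dG_{S_r}.\tag{6}$$

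If $\|z'-z\|_\infty\le x$, then $S_{r-x}(z)\subset S_r(z')\subset S_{r+x}(z)$. Hence $\int|G_{S_r(z)}-G_{S_r(z')}|\,dr\le2xG_\Lambda$, entry by entry, and $\nabla^2I$ is Lipschitz. For $R\ge1$ and $z\ge-\mathbf 1$, we obtain
$$|\nabla I|\le K^{o(1)}R^{-1},\qquad|\nabla^2I|\le K^{o(1)}R^{-2},\qquad\operatorname{Lip}(\nabla^2I)\le K^{o(1)}R^{-3}.\tag{7}$$

**Lemma 11.** *Let $z\ge0$. Then $I$ is nondecreasing in $R$, $I\le\rho_R$ and $\nabla I\le0$. Moreover,*
$$(H\nabla I)_v=-\eta/R\quad\text{if }z_v=0,\tag{8}$$
$$-\Delta I\ge R^{-2}\big(2\tau_R-C_\chi(\tau_R-\tau_{R/2})\big),\tag{9}$$
$$|\nabla I|^2\le R^{-2}\|G_{S_R}\|\big(2R\,\partial_RI+3\eta\rho_R\big),\tag{10}$$
*where $\Delta$ is the Laplacian in $z$ and $C_\chi$ depends only on $\chi$.*

*Proof.* The first claims hold because $0\le f\le1$ and $f'\le0$ on $[0,\infty)$.

If $z_v=0$, then $v\in S_r$ for all $r>0$, so $(HG_{S_r}\mathbf 1)_v=\mathbf 1_{r>0}$. Now (8) follows from (6) and $f'(0)=-\eta$. Inequality (9) follows from (6), since $f''=-2$ on $[0,1/2]$.

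The jumps of $r\mapsto G_{S_r}\mathbf 1$ are orthogonal for $\mathcal E$, and the energy of each is the corresponding jump of $\rho_r$. Hence $\mathcal E(\nabla I)=R^{-2}\int f'(r/R)^2d\rho_r$. The vector $\nabla I$ is supported in $S_R$, so $|\nabla I|^2\le\|G_{S_R}\|\,\mathcal E(\nabla I)$. To get (10), use $f'(x)^2\le2x|f'(x)|+3\eta$ and $R\,\partial_RI=\int\frac rR|f'(r/R)|\,d\rho_r$. ∎

### 5.3. The Lyapunov Function and Its Drift

Let $\rho^{(2)}=2d/(d-1)$ be the value of $\rho$ for two neighbors. Three connected sites have a larger value. Conversely, $\rho(S)>\rho^{(2)}$ implies $|S|\ge3$ and $\rho(S)\ge\rho^{(2)}+1/3$. For $z\ge0$, define
$$r_*=\inf\{r>0:\rho_r>\rho^{(2)}\},\qquad\bar r=\max(r_*,R_0).$$
Thus $r_*$ is the first scale at which the clusters outweigh a pair.

Let $y_j=f(0)(\rho^{(2)}+j/9)$ for $j=1,2$. The definition of $I$ and the bound $\sup f\le f(0)+\eta^2$ give, for a constant $C_2\ge1$:

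- $I(R,z)\ge y_2$ if $R\ge C_2r_*$;
- $I(R,z)<y_1$ if $R\le r_*$;
- $I(R,z')<y_1$ if $R\le r_*-1$ and $\|z'-z\|_\infty\le1$.

The negative term in (9) comes from new sites joining the clusters. We absorb it with a weight that grows quickly when this happens. Fix $\delta>0$ with $16C_\chi\delta\le1-b/b_0$. Let $\varsigma$ be a smooth nondecreasing function, equal to $0$ up to $y_1$ and to $1$ from $y_2$ on, with bounded derivatives. Set $W(y)=0$ for $y<0$, and otherwise
$$W(y)=\varsigma(y)\exp\Big(C_3\int_0^y\frac{\chi(x/4y^*)}{g(x+2)}\,dx\Big),\qquad h(y)=\int_0^yW.$$
The integral in the exponent is $O(\sqrt n\log n)$ on the line and $O(n/\sqrt{\log n})$ on the grid. Both are $o(\log K)$, so
$$W,\ W',\ |W''|\le K^{o(1)}.\tag{11}$$

Write $w(R)=W(I(R,z))$. We claim that, if the constant $C_3$ is large enough, then for good $z$ and $R\le R_1$,
$$w(R)\,(\tau_R-\tau_{R/2})\le\delta\,w(4R)\,\tau_{4R}.\tag{12}$$
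This is clear if $w(R)=0$ or $\tau_R-\tau_{R/2}\le\delta\tau_R$. Otherwise $|S_R|\ge3$, and Lemma 10(ii) gives
$$I(4R)-I(R)\ge\big(f(\tfrac14)-f(\tfrac12)\big)(\rho_R-\rho_{R/2})\ge\tfrac18(\rho_R-\rho_{R/2})\ge\tfrac18c_\delta\,g(\rho_R).$$
We have $I(R)\le\rho_R\le y^*$. On $[0,2\rho_R]$, the integrand in the definition of $W$ is at least $c/g(\rho_R)$. So $w(4R)\ge w(R)/\delta$ for large $C_3$, which proves (12).

The Lyapunov function is
$$\Phi(z)=-\int_{R_0}^{R_1}R^{1-b}\,h(I(R,z))\,dR.$$

Let $\mathcal L$ be the generator of the vector of free spots of the box system. For a saturated station $v$, let $J_v$ be the rate at which searching users step out of $v$. If $F$ is the saturated set, then $J_v=a(G_F\mathbf 1)_v\in[a,K^{o(1)}]$.

Write $e_v$ for the unit vectors, with $e_v=0$ outside $\Lambda$. Telescoping along each search path gives
$$\mathcal L\Phi=(1-a)\sum_v\big[\Phi(z+e_v)-\Phi(z)\big]+a\,\Delta_1\Phi+\sum_{v:z_v=0}J_v\,\mathcal B_v\Phi,\tag{13}$$
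where
$$\Delta_1\Phi=\sum_v\big[\Phi(z+e_v)+\Phi(z-e_v)-2\Phi(z)\big],\qquad\mathcal B_v\Phi=\sum_{v'}P_{vv'}\Phi(z-e_{v'})-\Phi(z-e_v).$$
Empty stations need no correction, because $\Phi(z+e_v)=\Phi(z)$ when $z_v=K$.

**Proposition 12.** *In every state, $|\Phi|\le K^{o(1)}R_1^{2-b}$ and $|\mathcal L\Phi|\le K^{o(1)}$. In every good state,*
$$\mathcal L\Phi\ge c\,\eta\,\bar r^{\,1-b}\,\mathbf 1_{\{2C_2\bar r\le R_1\}}\sum_{v:z_v=0}J_v-K^{o(1)}R_1^{-b}.$$

*Proof.* The first two bounds follow from (7) and (11). The first term of (13) is nonnegative, since $\nabla I\le0$.

*The Laplacian.* All integrals below are over $[R_0,R_1]$. Let $\mathcal M=\int R^{-1-b}w(R)\tau_R\,dR$. We have
$$\Delta\Phi=\int R^{1-b}\big(-W(I)\,\Delta I-W'(I)\,|\nabla I|^2\big)\,dR.$$
Where $W'(I)\ne0$, we have $R\ge r_*$ and $|S_R|\ge3$. So (9), (10) and Lemma 10(i) give
$$\Delta\Phi\ge2\mathcal M-C_\chi\int R^{-1-b}w\,(\tau_R-\tau_{R/2})\,dR-\frac2{b_0}\int R^{-b}\tau_R\,dw-\eta K^{o(1)}\bar r^{-b}.$$
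By (12), the first integral is at most $16\delta\mathcal M+K^{o(1)}R_1^{-b}$. As $\tau_R$ is nondecreasing, the second is at most
$$\int R^{-b}\,d(\tau_Rw)\le b\mathcal M+K^{o(1)}R_1^{-b}.$$
The resulting coefficient of $\mathcal M$ is at least $1-b/b_0>0$. Also, $\mathcal M\ge((C_2\bar r)^{-b}-R_1^{-b})/b$, because $w\ge1$ for $R\ge C_2\bar r$. Since $\eta K^{o(1)}\to0$,
$$\Delta\Phi\ge c\,\bar r^{-b}-K^{o(1)}R_1^{-b}.$$

*Discretization.* Within distance $1$ of $z$, only the scales $R\ge\bar r/2$ contribute to $\Phi$. There, (7) and (11) give
$$|\nabla^2\Phi|\le K^{o(1)}\bar r^{-b},\qquad\operatorname{Lip}(\nabla^2\Phi)\le K^{o(1)}\bar r^{-b-1}.$$
As $\bar r\ge K^{2\kappa}$, it follows that $\Delta_1\Phi\ge-K^{o(1)}R_1^{-b}$.

*Saturated stations.* If $z_v=0$, Taylor's formula and (8) give
$$\mathcal B_v\Phi\ge(H\nabla\Phi)_v-K^{o(1)}\bar r^{-b}=\eta\int R^{-b}w\,dR-K^{o(1)}\bar r^{-b}.$$
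If $2C_2\bar r\le R_1$, the integral is at least $c\,\bar r^{\,1-b}$. It dominates the error, because $\eta\bar r\ge K^\kappa$. Otherwise $\mathcal B_v\Phi\ge-K^{o(1)}R_1^{-b}$. Inserting these bounds in (13) concludes. ∎

### 5.4. Proof of Theorem 1(i) and (ii)

Proposition 3 and Lemma 4 give the proportion of empty stations. Proposition 6 gives the lower bounds on $p$ and $q$. We now prove the upper bounds.

*One station.* Formula (13) also holds for $\Psi_1(z)=\Psi(R_1\mathbf 1-z)$. This function is nonincreasing and lies in $[0,K^{o(1)}R_1^2]$. Its gradient is $K^{o(1)}$-Lipschitz, and $(H\nabla\Psi_1)_v=-R_1$ when $z_v=0$. Hence
$$\mathcal L\Psi_1\le K^{o(1)}-cR_1\mathbf 1_{z_o=0}.$$
Apply Dynkin's formula on $[0,T]$, and then Lemma 8. As $R_1^2\le T$, we get $p\le K^{-1+\kappa+o(1)}$.

*Two stations.* We first modify $\phi_\gamma$ near the origin. Take $M>\max_{|z|\le r_0}\phi_\gamma$. Let $t_M(z)$ be the mean exit time of the chain $\mathcal Q$ from the finite set $\{\phi_\gamma\le M\}$.

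The function $\max(\phi_\gamma,M)$ has nonnegative drift on this set, and drift at least $c|z|^{\gamma-2}$ outside it. So, for a small $\delta'>0$, the function $\phi=\max(\phi_\gamma,M)-\delta't_M$ satisfies
$$\mathcal Q\phi\ge c(1+r)^{-b}\quad\text{everywhere, where }r=z_o+z_{o'}.$$
Its increments are $O((1+r)^{1-b})$.

Next we truncate. Let $R_2=K^{1-2\kappa}$ and $\tilde\phi=\int_0^\phi\chi(x/R_2^\gamma)\,dx$. This function equals $\phi$ for $r\le cR_2$ and is constant for $r\ge CR_2$. In between, Taylor's formula gives $\mathcal Q\tilde\phi\ge-CR_2^{-b}$.

Let $J^\partial$ be the sum of $J_v$ over the saturated stations $v\notin\{o,o'\}$ that are adjacent to $o$ or $o'$. In the box system, a positive $z_o$ decreases at rate $a+\frac1d\sum J_v$, where the sum is over the saturated neighbors of $o$. If $o'$ is one of them, then $J_{o'}=a+O(J^\partial)$. The same holds with $o$ and $o'$ exchanged. So, for $r\le CR_2$, the rates of $(z_o,z_{o'})$ differ from those of $\mathcal Q$ by $O(1/K+J^\partial)$. As $R_2=o(K)$,
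$$\mathcal L\tilde\phi\ge c\mathbf 1_{r=0}-CR_2^{-b}-CJ^\partial(1+r)^{1-b}\mathbf 1_{r\le CR_2}.\tag{14}$$

Suppose that the last term is not zero. Then three connected stations have at most $r$ free spots each, so $r_*\le r$. Hence $2C_2\bar r\le R_1$ and $\bar r\le R_0(1+r)$. In a good state, the positive term of Proposition 12 is then at least $cK^{-3\kappa}J^\partial(1+r)^{1-b}$.

It follows that $\Xi=\tilde\phi+K^{4\kappa}\Phi$ satisfies, in every state,
$$\mathcal L\Xi\ge c\mathbf 1_{r=0}-K^{-b+7\kappa}-K^{5\kappa}\mathbf 1_{z\text{ not good}},\qquad|\Xi|\le K^{2-b+5\kappa}.$$
Apply Dynkin's formula on $[0,T]$, with Lemmas 8 and 9:
$$q\le2K^{-2}+\frac1T\int_0^T\mathbb P\big(X^\Lambda_o(t)=X^\Lambda_{o'}(t)=K\big)\,dt\le CK^{-2+\gamma+7\kappa}.$$
Since $\kappa>0$ and $\gamma>\alpha$ can be taken arbitrarily close to $0$ and $\alpha$, this proves (i) and (ii). ∎

## 6. Impact on the Performance

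*Proof of Theorem 1(iii).* We have $\mathbb P(V>1)=p$ and, by symmetry, $\mathbb P(V>2)=q$.

Except with probability $Ce^{-c\sqrt m}$, the first $m$ positions of a simple random walk include at least $m^{1/4}$ distinct sites. The walk is independent of the configuration, and Lemma 7 passes to the limit $N\to\infty$. So, for $m\ge2$,
$$\mathbb P(V>m)\le\min\big(q,\ Ce^{-cm^{1/4}}\big).$$
Summing over $m$ gives
$$q\le\mathbb EV-1-p\le Cq\log^4K+K^{-2}.$$
By (i), $1/(1-p)=1+p+K^{-2+o(1)}$. The claim now follows from (ii). ∎

This is consistent with the simulations of [3]. The first-order term $p$ does not see the geometry, so $1/(1-p)$ is a good approximation when few stations are saturated. Its error is positive for large $K$, and is of a larger order on the line than on the grid.

The picture changes for a user who has already been turned away. Her second attempt fails with probability $q/p=K^{-(1-\alpha)+o(1)}$. Suppose that the operator wants this probability to be at most a small number $x$. Without geometry, a capacity of order $1/x$ suffices. With local search, the capacity needed is $x^{-1/(1-\alpha)+o(1)}$, that is, about $x^{-1.45}$ on the grid and $x^{-2.44}$ on the line.

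## 7. Conclusion and Future Work

We have determined how the capacity affects the clustering of saturated stations under instantaneous local search, in large homogeneous systems. The table summarizes the orders of magnitude, up to factors $K^{o(1)}$ and with rounded exponents.

| | Saturated station | Second attempt also fails | $\mathbb EV-1/(1-p)$ |
|---|---|---|---|
| Uniform search [3] | $K^{-1}$ | $K^{-1}$ | $0$ |
| Local search, grid | $K^{-1}$ | $K^{-0.688}$ | $K^{-1.688}$ |
| Local search, line | $K^{-1}$ | $K^{-0.410}$ | $K^{-1.410}$ |

The proportion of problematic stations has the same exponent in the three models, so this metric alone does not reveal the clustering.

Our estimates identify exponents and not constants. We do not know whether $K^{2-\alpha}q$ converges when $s/K$ does. We also leave open the exponents of clusters of three or more stations, and the effect of a positive search time.
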